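\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tikz}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}

\title{A Simpler Proof of the Transformations among\\ Six Notions of Opacity for Finite Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A system is opaque if a passive observer can never be sure that something secret has happened. Balun and Masopust, extending work of Wu and Lafortune, proved that for finite automata current-state, language-based, initial-state, initial-and-final-state, $K$-step, and infinite-step opacity can be transformed to each other in polynomial time, preserving determinism and the number of observable events. Transformations to initial-state opacity require at least two observable events. We give a short, self-contained proof of this theorem, with the same proviso. We code the observations made before and after the secret as one string over the original observable alphabet, which makes every notion a language inclusion, and we turn every inclusion into a deterministic system. All the transformations run in logarithmic space. A short additional argument covers $K$ given in binary.
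\end{abstract}

\section{Introduction}
Many systems must hide a part of their behavior from those who watch them. Opacity~\cite{Mazare,Bryans} formalizes this requirement for an intruder who knows the model of the system and sees some of its events: each observation of a secret behavior must also have a non-secret explanation. We consider discrete-event systems given by finite automata; the area is surveyed in~\cite{Jacob,Yin26}.

The notions of opacity differ in what is secret. It is the present state in current-state opacity (CSO), the starting state in initial-state opacity (ISO), and the pair of the two in initial-and-final-state opacity (IFO)~\cite{WL}. In language-based opacity (LBO), it is a set of strings~\cite{Badouel,Lin}. In $K$-step opacity (K-SO) and infinite-step opacity (INSO), due to Saboori and Hadjicostis~\cite{SH07,SH12}, it is a state visited at most $K$, respectively any number of, observable steps ago.

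Cassez et al.~\cite{Cassez} transformed LBO to CSO. Wu and Lafortune~\cite{WL} connected CSO, IFO, LBO, and, for prefix-closed languages, ISO. Balun and Masopust~\cite{BM21} then obtained explicit polynomial-time transformations among all six notions that preserve determinism and the number of observable events. The time is polynomial in the value of $K$, and the target ISO needs two observable events. Their proof adds seven transformations and an alphabet-reduction lemma to those of~\cite{WL}. In a sequel~\cite{BMk} (see also~\cite{BM22}), they handled $K$ in binary and avoided states that are neither secret nor non-secret. The sequel again introduces observable events and removes them afterwards. Wintenberg et al.~\cite{Wintenberg} described the state-based notions by languages over an extended alphabet.

We reprove the theorem of~\cite{BM21} by passing through language inclusion, see Fig.~\ref{fig}. Four of the notions are inclusions by definition. The other two are inclusions between sets of \emph{pairs} of observations, and our main point is that a pair $(x,y)$ can be coded as $f(x)g(y)$, where $f$ and $g$ are morphisms over the given observable alphabet. One construction then covers finite and infinite $K$ and alphabets of every size, and its correctness amounts to the injectivity of the code. A second construction turns an inclusion into a deterministic instance of five notions at once, and a variant of it gives ISO. Table~\ref{tab} lists the parts of the original proof that disappear.

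\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,box/.style={draw,rounded corners,align=center,inner sep=2.5mm}]
\node[box] (a) at (0,0.8) {CSO, LBO, ISO, IFO};
\node[box] (b) at (0,-0.8) {K-SO, INSO};
\node[box] (c) at (4.9,0) {inclusion\\ over $\Sigma_o$};
\node[box] (d) at (9.8,0.8) {CSO, LBO, IFO,\\ K-SO, INSO};
\node[box] (e) at (9.8,-0.8) {ISO, if $|\Sigma_o|\ge2$};
\draw[->] (a.east) -- node[above=2pt] {\ref{s:four}} (c);
\draw[->] (b.east) -- node[below=2pt] {\ref{s:pairs}, \ref{s:unary}} (c);
\draw[->] (c) -- node[above=2pt] {\ref{s:five}} (d.west);
\draw[->] (c) -- node[below=2pt] {\ref{s:iso}} (e.west);
\end{tikzpicture}
\caption{The structure of the proof, with section numbers.}\label{fig}
\end{figure}

\begin{table}[t]
\centering\small
\begin{tabular}{@{}lll@{}}\toprule
Task & In~\cite{BM21} & Here\\\midrule
Separate past from future & new event, then alphabet reduction & the code $f(x)g(y)$\\
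One observable event & two further constructions & another choice of $f$ and $g$\\
Targets K-SO and INSO & gadgets that imitate every future & secret state with no future\\
Determinism & checked in each transformation & imposed once, at the end\\
Links among CSO, LBO, IFO & taken from~\cite{WL} & covered by the same proof\\\bottomrule
\end{tabular}
\caption{The two proofs compared.}\label{tab}
\end{table}

Several ingredients are borrowed. Opacity is treated as inclusion in~\cite{WL,BM20,BMO,Wintenberg}. Entering a copy of the system at a secret or non-secret state, and stretching $a$ to $a^{n+1}$, come from two separate constructions of~\cite{BM21}. Secret states without outgoing transitions appear in~\cite{BMk}, where a new observable event leads to them. The end marker for ISO and the removal of nondeterminism by unobservable chains are in~\cite{BM20}. One hard instance serves all six notions in~\cite{BMO}. Our contribution is the coding of pairs and the shorter proof that results.

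All our transformations use logarithmic space. This was left open in~\cite{BM21} for the transformations of K-SO and INSO to CSO with one observable event, which compute how far the system can run from each state. We never need that quantity. On the other hand, our systems may be polynomially larger than those of~\cite{BM21}, and we do not revisit the verification algorithms of that paper.

\section{Preliminaries}
A \emph{discrete-event system} (DES) $G=(Q,\Sigma,\delta,I)$ has finite sets $Q$ of states and $\Sigma$ of events, initial states $I\subseteq Q$, and a transition function $\delta\colon Q\times\Sigma\to2^Q$, extended to sets of states and to strings as usual. It generates $L(G)=\{w\mid\delta(I,w)\neq\emptyset\}$. It is \emph{deterministic} if $|\delta(q,c)|\le1$ for all $q$ and $c$, and it is a \emph{DFA} if moreover $|I|=1$.

A set $\Sigma_o\subseteq\Sigma$ of events is \emph{observable}, and the \emph{projection} $P\colon\Sigma^*\to\Sigma_o^*$ deletes all other events. We assume throughout that $\Sigma_o\neq\emptyset$, since otherwise all the notions are reachability questions. For $X,Y\subseteq Q$, let
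\[
 [X,Y]=\{P(w)\mid \delta(X,w)\cap Y\neq\emptyset\}
\]
be the set of observations of the paths from $X$ to $Y$. We omit braces around singletons.

By an \emph{automaton over $\Sigma_o$} we mean a nondeterministic finite automaton whose transitions $(p,w,q)$ are labeled by strings $w\in\Sigma_o^*$, the empty string $\eps$ included. The label of a path is the concatenation of the labels of its transitions. The language $L_m(A)$ \emph{marked} by such an automaton $A$ consists of the labels of the paths from an initial to a marked state. The \emph{inclusion problem} asks whether $L_m(A_S)\subseteq L_m(A_{NS})$ for two given automata over $\Sigma_o$.

We use the standard facts that logarithmic-space transformations run in polynomial time and are closed under composition~\cite{AB}.

\section{Notions of Opacity}
The following definitions are those of~\cite{BM21} in our notation. In each of them, $G=(Q,\Sigma,\delta,I)$ is a DES. The secret and non-secret sets need be neither disjoint nor complementary.

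\begin{definition}[CSO]\label{d:cso}
For $Q_S,Q_{NS}\subseteq Q$, the system is \emph{current-state opaque} if $[I,Q_S]\subseteq[I,Q_{NS}]$.
\end{definition}

\begin{definition}[LBO]
For languages $L_S,L_{NS}\subseteq L(G)$ given by finite automata, the system is \emph{language-based opaque} if $P(L_S)\subseteq P(L_{NS})$.
\end{definition}

\begin{definition}[ISO]
For $Q_S,Q_{NS}\subseteq I$, the system is \emph{initial-state opaque} if $[Q_S,Q]\subseteq[Q_{NS},Q]$.
\end{definition}

\begin{definition}[IFO]\label{d:ifo}
For $Q_S,Q_{NS}\subseteq I\times Q$, the system is \emph{initial-and-final-state opaque} if $\bigcup_{(p,q)\in Q_S}[p,q]\subseteq\bigcup_{(p,q)\in Q_{NS}}[p,q]$.
\end{definition}

The last two notions compare what is observed before and after a visit to a state. For $X\subseteq Q$ and $K\in\mathbb N\cup\{\infty\}$, where $0\in\mathbb N$, put
\begin{align*}
 R_K(X)&=\{(P(s),P(t))\mid \delta(\delta(I,s)\cap X,t)\neq\emptyset,\ |P(t)|\le K\}\\
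       &=\{(x,y)\mid |y|\le K,\text{ and } x\in[I,q],\ y\in[q,Q]\text{ for some }q\in X\}.
\end{align*}

\begin{definition}[K-SO and INSO]
For $Q_S,Q_{NS}\subseteq Q$, the system is \emph{$K$-step opaque} if $R_K(Q_S)\subseteq R_K(Q_{NS})$. The case $K=\infty$ is called \emph{infinite-step opacity}.
\end{definition}

\section{Transformations}
We prove the theorem of Balun and Masopust in the following form.

\begin{theorem}\label{main}
Choose a source and a target among CSO, LBO, ISO, IFO, K-SO, and INSO. If the target is ISO, assume that $|\Sigma_o|\ge2$. If the source is K-SO, let $K$ be fixed or given in unary. Then every instance of the source can be transformed in logarithmic space to an instance of the target that is opaque if and only if the original is.

The resulting system has the same observable events as the original and two unobservable events. It is a DFA unless the target is ISO, in which case it is deterministic with two initial states. If the target is K-SO, its bound can be chosen arbitrarily.
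\end{theorem}

Two initial states are natural for ISO, which is trivial with only one. Section~\ref{s:to} transforms each notion to inclusion, and Section~\ref{s:from} transforms inclusion to each notion. Section~\ref{s:bin}, which is not needed for Theorem~\ref{main}, allows $K$ in binary.

\subsection{Transformations from opacity to inclusion}\label{s:to}

\subsubsection{Transforming CSO, LBO, ISO, and IFO to inclusion}\label{s:four}
Definitions~\ref{d:cso}--\ref{d:ifo} are already inclusions. To obtain an automaton for $[X,Y]$, replace every label $c$ of $G$ by $P(c)$, and make $X$ initial and $Y$ marked. For IFO, take the disjoint union of one such automaton per pair. For LBO, relabel the two given automata in the same way.

\subsubsection{Transforming K-SO and INSO to inclusion}\label{s:pairs}
Let $f,g\colon\Sigma_o^*\to\Sigma_o^*$ be morphisms, and let $X\subseteq Q$. The automaton $A_X$ follows $G$ and writes its observations through $f$. At a state of $X$, it may switch to $g$ and start counting. Formally, its states are $Q\cup(Q\times\{0,\dots,K\})$, the states of $I$ are initial, the states of $Q\times\{0,\dots,K\}$ are marked, and the transitions are
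\begin{enumerate}
\item $(p,\,f(P(c)),\,q)$ for every transition $(p,c,q)$ of $G$;
\item $(q,\,\eps,\,(q,0))$ for every $q\in X$;
\item $((p,j),\,g(P(c)),\,(q,j'))$ for every transition $(p,c,q)$ of $G$ and $j'=j+|P(c)|\le K$.
\end{enumerate}
For $K=\infty$ we do not count: the second component is always $0$.

\begin{lemma}\label{l:code}
Let $K\in\mathbb N\cup\{\infty\}$. If the map $(x,y)\mapsto f(x)g(y)$ is injective on the pairs with $|y|\le K$, then $G$ is $K$-step opaque if and only if $L_m(A_{Q_S})\subseteq L_m(A_{Q_{NS}})$.
\end{lemma}
\begin{proof}
A path of $A_X$ from an initial to a marked state consists of a path of $G$ from $I$ to some $q\in X$, the switch, and a path of $G$ from $q$ with at most $K$ observable events. Hence $L_m(A_X)=\{f(x)g(y)\mid(x,y)\in R_K(X)\}$. One set is included in another if and only if the same holds for their images under an injective map.
\end{proof}

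If $\Sigma_o$ contains two distinct events $a$ and $b$, we take
\begin{equation}\label{e:code}
 f(c)=ac\quad\text{and}\quad g(c)=bc\qquad\text{for all }c\in\Sigma_o .
\end{equation}
The even positions of $f(x)g(y)$ spell $xy$, and the odd positions spell $a^{|x|}b^{|y|}$. The map is therefore injective, and Lemma~\ref{l:code} applies.

\subsubsection{The case of a single observable event}\label{s:unary}
Let $\Sigma_o=\{a\}$ and $n=|Q|$. We first bound $K$.

\begin{lemma}\label{l:pump}
Let $\Sigma_o=\{a\}$. If $a^n\in[q,Q]$, then $[q,Q]=a^*$. Consequently, for $n\le K\le\infty$, the system $G$ is $K$-step opaque if and only if it is $n$-step opaque.
\end{lemma}
\begin{proof}
A path with $n$ observable events contains a cycle with an observable event, and $[q,Q]$ is prefix closed. This gives the first claim. Clearly, $K$-step opacity implies $n$-step opacity. Conversely, let $G$ be $n$-step opaque, and let $(x,a^j)\in R_K(Q_S)$ with $j>n$. Then $(x,a^n)\in R_n(Q_S)$, so some $q\in Q_{NS}$ satisfies $x\in[I,q]$ and $a^n\in[q,Q]$. By the first claim, $a^j\in[q,Q]$, and hence $(x,a^j)\in R_K(Q_{NS})$.
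\end{proof}

We thus replace $K$ by $\min\{K,n\}$ and take $f(a)=a^{n+1}$ and $g(a)=a$. For $|y|\le n$, the lengths of $x$ and $y$ are the quotient and the remainder of $|f(x)g(y)|$ divided by $n+1$. Lemma~\ref{l:code} applies again.

\begin{example}
Let $G$ be the path $1\xrightarrow{a}2\xrightarrow{a}3$ with $I=Q_{NS}=\{1\}$ and $Q_S=\{2\}$. Then $R_\infty(Q_S)=\{a\}\times\{\eps,a\}$ and $R_\infty(Q_{NS})=\{\eps\}\times\{\eps,a,a^2\}$, so $G$ is not infinite-step opaque. Plain concatenation would miss this, because $\{a,a^2\}\subseteq\{\eps,a,a^2\}$. The code gives $\{a^4,a^5\}\not\subseteq\{\eps,a,a^2\}$.
\end{example}

\subsection{Transformations from inclusion to opacity}\label{s:from}
Let $A_S$ and $A_{NS}$ be automata over $\Sigma_o$ with disjoint state sets, marking the languages $M_S$ and $M_{NS}$. The index $\sigma$ ranges over $\{S,NS\}$.

\subsubsection{Transforming inclusion to CSO, LBO, IFO, K-SO, and INSO}\label{s:five}
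We build a DES $H$ with initial state $i$ in two steps.
\begin{enumerate}
\item Add five new states $i,i_S,i_{NS},d_S,d_{NS}$ to the two automata. Add $\eps$-transitions from $i$ to $i_\sigma$, from $i_\sigma$ to every initial state of $A_\sigma$, and from every marked state of $A_\sigma$ to $d_\sigma$. Call the result $B$.
\item Let $u$ and $v$ be two unobservable events. For every state $p$ of $B$ with outgoing transitions $(p,w_1,q_1),\dots,(p,w_r,q_r)$, $r\ge1$, replace these transitions by a chain $p=p_1\xrightarrow{u}\cdots\xrightarrow{u}p_r$ and, for each $j$, a path from $p_j$ to $q_j$ that spells $vw_j$. The states $p_2,\dots,p_r$ and the inner states of the paths are new.
\end{enumerate}
Each $p_j$ has one $v$-transition and at most one $u$-transition, and each inner state has a single outgoing transition. Thus $H$ is a DFA. The transition $(p,w_j,q_j)$ has become a path spelling $u^{j-1}vw_j$, whose observation is $w_j$. Every path of $H$ that starts in a state of $B$ is a sequence of such paths, the last one possibly unfinished. Therefore, for all states $p,q$ of $B$, the following holds in $H$, whose state set we denote by $Q_H$:
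\begin{equation}\label{e:paths}
\begin{aligned}
 {}[p,q]&=\text{the set of labels of the paths of $B$ from $p$ to $q$},\\
 [p,Q_H]&=\text{the set of prefixes of labels of the paths of $B$ from $p$}.
\end{aligned}
\end{equation}

\begin{lemma}\label{l:five}
Let $K\in\mathbb N\cup\{\infty\}$. Each of the following is equivalent to $M_S\subseteq M_{NS}$:
\begin{enumerate}
\item[(a)] $H$ is current-state opaque for $Q_\sigma=\{d_\sigma\}$;
\item[(b)] $H$ is language-based opaque, where $L_\sigma$ is the set of strings leading from $i$ to $d_\sigma$;
\item[(c)] $H$ is initial-and-final-state opaque for $Q_\sigma=\{(i,d_\sigma)\}$;
\item[(d)] $H$ is $K$-step opaque for $Q_\sigma=\{d_\sigma\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{e:paths}, $[i,d_\sigma]=M_\sigma$. Each of (a)--(c) says that $[i,d_S]\subseteq[i,d_{NS}]$. No transition leaves $d_\sigma$, so $R_K(d_\sigma)=M_\sigma\times\{\eps\}$, which settles (d).
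\end{proof}

The languages in (b) are given by the DFA $H$ itself, with $d_\sigma$ marked.

\subsubsection{Transforming inclusion to ISO}\label{s:iso}
Initial-state opacity compares prefix-closed languages, so the arrival in $d_\sigma$ has to be visible. Let $a\neq b$ be observable events, and let $f(c)=ac$ as in~\eqref{e:code}. We modify $B$ as follows. Delete $i$, replace every label $w$ by $f(w)$, and then label the transitions entering $d_S$ and $d_{NS}$ by $b$. Add a state $z$, the transition $(i_{NS},\eps,z)$, and the loops $(z,ac,z)$ for $c\in\Sigma_o$. Step~2 turns the result into a deterministic DES $H'$ with state set $Q'$. Its initial states are $i_S$ and $i_{NS}$.

\begin{lemma}\label{l:iso}
$H'$ is initial-state opaque for $Q_\sigma=\{i_\sigma\}$ if and only if $M_S\subseteq M_{NS}$.
\end{lemma}
\begin{proof}
Let $D$ be the set of prefixes of $f(\Sigma_o^*)$, that is, of the strings with $a$ at every odd position. In the modified $B$, the labels of the paths from $i_\sigma$ to $d_\sigma$ form the set $f(M_\sigma)b$. All other paths from $i_\sigma$ have labels in $f(\Sigma_o^*)$, and every such string labels a path from $i_{NS}$ to $z$. By~\eqref{e:paths},
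\[
 f(M_S)b\ \subseteq\ [i_S,Q']\ \subseteq\ D\cup f(M_S)b
 \qquad\text{and}\qquad
 [i_{NS},Q']=D\cup f(M_{NS})b .
\]
No string $f(x)b$ lies in $D$, because it has $b$ at an odd position. Hence $H'$ is initial-state opaque if and only if $f(M_S)b\subseteq f(M_{NS})b$. Since $f$ is injective, this means $M_S\subseteq M_{NS}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Transform the source to an inclusion by Section~\ref{s:to}, and apply Lemma~\ref{l:five} or~\ref{l:iso}. In each construction, the output is listed by a fixed number of nested loops over states, events, transitions, positions in a label, and numbers up to $K$ or $n+1$. Logarithmic space therefore suffices.
\end{proof}

\subsubsection{The case of a single observable event}
Lemma~\ref{l:five} holds for $\Sigma_o=\{a\}$, whereas Lemma~\ref{l:iso} needs two events. As shown in~\cite{BM21}, this restriction cannot be removed unless $\mathrm{P}=\mathrm{NP}$. The reason is as follows. By the first claim of Lemma~\ref{l:pump}, it suffices to test $[Q_S,Q]\subseteq[Q_{NS},Q]$ on the strings $a^0,\dots,a^n$, so ISO with one observable event is decidable in polynomial time. However, deciding whether a nondeterministic automaton over $\{a\}$ marks all of $a^*$ is coNP-hard~\cite{SM}. By Lemma~\ref{l:five}, the other five notions are then coNP-hard with one observable event.

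\subsection{The case of \texorpdfstring{$K$}{K} in binary}\label{s:bin}
The counter of $A_X$ is too large if $K$ is written in binary. Following~\cite{BMk}, we attach tags to the observations and let a small nondeterministic automaton excuse every continuation that is too long. Our automaton is a variant of the binary counter in~\cite{BMO}.

\begin{theorem}\label{binary}
Theorem~\ref{main} remains true if the bound $K$ of the source is given in binary.
\end{theorem}
\begin{proof}
Only the transformation to inclusion depends on $K$. For one observable event, we have already replaced $K$ by $\min\{K,n\}$. So let $a\neq b$ be observable, and let $f$ and $g$ be as in~\eqref{e:code}.

Number the bits of $K$ by the \emph{tags} $1,\dots,m$, starting with the least significant. Applying the tag $j$ to a number sets bit $j$ to $0$ and all lower bits to $1$. The application \emph{fails} if bit $j$ was already $0$. A sequence of tags is \emph{bad} if some tag fails when the sequence is applied to $K$ from left to right, and it is \emph{good} otherwise. An application that does not fail decreases the number, and the tag of the lowest nonzero bit decreases it by exactly one. Hence a good sequence of length $k$ exists if and only if $k\le K$.

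Bit $j$ is $0$ exactly when the last applied tag that is at least $j$ equals $j$, or there is no such tag and bit $j$ of $K$ is $0$. The bad sequences are therefore marked by the following automaton with states $e_0,\dots,e_{m+1}$. The states $e_0$ and $e_{m+1}$ have loops under all tags. For $1\le j\le m$, there are transitions $e_0\xrightarrow{j}e_j\xrightarrow{j}e_{m+1}$, and $e_j$ has loops under the tags smaller than $j$. The initial states are $e_0$ and those $e_j$ for which bit $j$ of $K$ is $0$. Only $e_{m+1}$ is marked.

For $x\in\Sigma_o^*$, $y=c_1\cdots c_k\in\Sigma_o^*$, and a tag sequence $\tau=j_1\cdots j_k$ of the same length as $y$, put
\[
 \langle x,y,\tau\rangle=f(x)\,b^{j_1}ac_1\cdots b^{j_k}ac_k .
\]
This map is injective, because the blocks $b^jac$ with $0\le j\le m$ and $c\in\Sigma_o$ form a prefix code. Construct $A_{Q_S}$ and $A_{Q_{NS}}$ without the counter, and replace each transition labeled $g(c)$ by $m$ parallel transitions labeled $b^jac$, $1\le j\le m$. Now $A_X$ marks all $\langle x,y,\tau\rangle$ with $(x,y)\in R_\infty(X)$.

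Add to $A_{Q_{NS}}$ a disjoint component that marks all $\langle x,y,\tau\rangle$ with $\tau$ bad. To obtain it, take the automaton above and replace each label $j$ by the labels $b^jac$, $c\in\Sigma_o$. Give it a new, single initial state with the loops $ac$, $c\in\Sigma_o$, and with $\eps$-transitions to the former initial states.

The inclusion holds if and only if $R_\infty(Q_{NS})$ contains every $(x,y)\in R_\infty(Q_S)$ for which a good sequence of length $|y|$ exists. These are the pairs with $|y|\le K$, so the inclusion expresses $K$-step opacity. Since $m$ is at most the length of the input, the construction needs only logarithmic space.
\end{proof}

\begin{remark}
Like the systems of~\cite{BM21}, the DFA $H$ has states that are neither secret nor non-secret. If $|\Sigma_o|\ge2$, they can be avoided for the targets CSO, K-SO, and INSO. In Section~\ref{s:iso}, keep $i$ as the only initial state. Declare secret $i_S$, $d_S$, the states of $A_S$, and the states that Step~2 creates from their outgoing transitions. Declare all other states non-secret. Then $[i,Q_\sigma]=[i_\sigma,Q']$, so CSO is equivalent to $M_S\subseteq M_{NS}$ by Lemma~\ref{l:iso}. Moreover, $R_K(Q_S)$ consists of the pairs with $|y|\le K$ and $xy\in[i_S,Q']$, while $R_K(Q_{NS})$ contains all pairs with $|y|\le K$ and $xy\in[i_{NS},Q']$. Thus CSO implies $K$-step opacity for this system, and the converse holds for every system. We make no such claim for one observable event.
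\end{remark}

\section{Conclusions}
We derived the transformations among six notions of opacity from an injective code for pairs of observations and from one way of turning automata into a deterministic system. The transformations keep the observable alphabet and run in logarithmic space, even for $K$ in binary. As in~\cite{BM21}, the target ISO requires two observable events. With this exception, each of the six verification problems is equivalent, in logarithmic space, to language inclusion over its observable alphabet.

\end{document}
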